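# The Computational Price of Tracked Scattering

Claude

*Autonomous unpublished manuscript*

## Abstract

Three-body scattering trains a one-step generator from a noisy vector whose conditional mean is the energy-distance descent field. Its tracked version aims to replace the vector by that mean. We show that, at finite precision and in the worst case, this replacement makes an easy problem intractable.

For a target on the unit sphere, $O(\varepsilon^{-2})$ noisy vectors suffice to reach energy distance $\varepsilon$. Given instead the entire population field in $\mathbb R^d$ to inverse-polynomial precision, no polynomial-time algorithm reaches energy distance $d^{-2}$ on every such target, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for every generator and optimizer, and for target families that can be learned exactly from one sample.

We also quantify the loss when the field is known to polylogarithmically many bits. For binary data and outputs in dimension $d\le\varepsilon^{-2}$, the optimal running time is $\exp\widetilde\Theta(\varepsilon^{-2})$. For spherical data and unrestricted outputs it lies between $\exp\widetilde\Omega(\varepsilon^{-2/3})$ and $\exp\widetilde O(\varepsilon^{-1})$. These lower bounds assume the randomized exponential time hypothesis. The upper bounds are unconditional and come from a new algorithm that needs no slope condition.

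## 1 Introduction

Many one-step generators are trained by moving their samples along a field that compares the model with the data. In Three-Body Scattering Modeling (Sun et al., 2026), a generated projectile is pulled toward a real sample and pushed away from a second generated sample. *Instant* scattering uses the resulting random vector. *Tracked* scattering learns its conditional mean, which is the Wasserstein descent field of the energy distance.

Sun et al. identify ideal tracking as a Rao–Blackwellization. They prove that a sufficiently accurate tracker gives convergence if a slope or gradient-dominance inequality holds. Such inequalities fail globally for the plain Wasserstein flow (Rosenzweig et al., 2026). One may still hope that a better generator, preconditioner or annealing schedule makes the field efficient in high dimension.

> **Problem 1.** *Can any efficient training procedure turn an accurate scattering field into a generator with small energy distance, for every high-dimensional target?*

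We answer this negatively under standard complexity assumptions. The obstruction is not the familiar weakness of kernel distances in high dimension, since the learner is asked only to reduce the energy distance itself. Nor is it a property of one trajectory. We construct targets whose samples contain solutions of an NP-hard problem, although their fields can be approximated everywhere without knowing a solution.

The contributions are:

(a) **Hardness from the whole field.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, adaptive field queries at inverse-polynomial precision do not permit polynomial-time energy-distance minimization. Hence no efficient, polynomially smooth generator family has a polynomial slope inequality for all targets.

(b) **Global convergence without a slope condition.** A multiscale algorithm reaches accuracy $\varepsilon$ for every target on the sphere in time $\exp\widetilde O(1/\varepsilon)$, using only the field.

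(c) **A complexity map.** Under the randomized exponential time hypothesis (ETH), we determine the exact exponent for binary data and outputs. For unrestricted outputs we place it in $[2/3,1]$.

**Table 1: Worst-case time to reach energy distance $\varepsilon$.** Tildes hide powers of $\log(d/\varepsilon)$. Tracked rows use polylogarithmically many bits of precision. Lower bounds assume randomized ETH and already hold for $d\le\varepsilon^{-2}$.

| Supervision | Target / output space | Upper bound | Lower bound |
|---|---|---|---|
| Instant | sphere / sphere, or cube / cube | $O(d\varepsilon^{-2})$ | – |
| Tracked | sphere / $\mathbb R^d$ | $\exp\widetilde O(\varepsilon^{-1})$ | $\exp\widetilde\Omega(\varepsilon^{-2/3})$ |
| Tracked | cube / cube | $\exp\widetilde O(\varepsilon^{-2})$ | $\exp\widetilde\Omega(\varepsilon^{-2})$ |

Appendix A discusses earlier work, and Appendix B contains the proofs.

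## 2 Methodology

### 2.1 Objective and Access Model

**Population objective.** The target $Q$ is a probability law on the unit sphere of $\mathbb R^d$. Up to scale, this includes the normalized features used by Sun et al. Binary data lie on the cube $\mathcal C_d=\{\pm d^{-1/2}\}^d$, a subset of the sphere. For independent $X,X'\sim P$ and $Y,Y'\sim Q$, the energy distance is given by
$$D_E^2(P,Q)=2\,\mathbb E|X-Y|-\mathbb E|X-X'|-\mathbb E|Y-Y'|.$$

**Instant and tracked vectors.** Let $b(u)=u/|u|$, with $b(0)=0$, and put $B_Q(x)=\mathbb E\,b(Y-x)$. The instant vector at a projectile $x$ is $b(Y-x)-b(X'-x)$. Its mean is $B_Q(x)-B_P(x)$. A learner can estimate $B_P$ from its own generator, so all information about the data is carried by $B_Q$.

**Definition 1.** A *$\tau$-tracker* answers each query $x\in\mathbb R^d$ with a vector within distance $\tau$ of $B_Q(x)$. A *tracked learner* is a randomized algorithm that queries a tracker adaptively and outputs a sampling circuit, whose law we call $P$. It *reaches accuracy $\varepsilon$* on $Q$ if, for every $\tau$-tracker, $D_E(P,Q)\le\varepsilon$ with probability at least $2/3$.

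**Formal scope.** The tracker is accurate uniformly in space, which is more than small regression risk provides. Queries need not be generated samples, and the learner need not use gradients. Running time includes writing the sampler. We take $\varepsilon\le1/2$ and suppress the routine rounding of real arithmetic.

### 2.2 Instant Scattering

The baseline is elementary.

**Proposition 1.** *Place $N$ particles at the origin and move them simultaneously by independent instant vectors, with step size one. For every $Q$ on the unit sphere, their empirical law $P_N$ satisfies $\mathbb E\,D_E^2(P_N,Q)\le2/N$.*

Indeed, each vector equals $b(Y)-b(0)=Y$. The particles are therefore independent samples from $Q$, and $\mathbb E\,D_E^2(P_N,Q)=\mathbb E|Y-Y'|/N$. The corresponding tracked step sends every particle to $\mathbb EY$. The next theorem shows that no efficient use of further tracked steps can always make up for this loss.

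### 2.3 Hardness of Tracked Scattering

We use randomized ETH in its clause form: 3-SAT with $N$ clauses has no bounded-error algorithm running in time $2^{o(N)}$ (Impagliazzo et al., 2001).

**Theorem 1 (Lower bounds).** *Consider learners that must succeed on every target supported on $\mathcal C_d$.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no tracked learner reaches accuracy $d^{-2}$ with both running time and $1/\tau$ polynomial in $d$.*

*(b) Assume randomized ETH and fix $k\ge1$. There is $C$ such that no tracked learner with $\log(1/\tau)\le\log^k(1/\varepsilon)$ reaches accuracy $\varepsilon$, for all small $\varepsilon$ and all $d\le\varepsilon^{-2}$, in time*
$$\exp\big(\varepsilon^{-2/3}/\log^C(1/\varepsilon)\big).$$

*(c) If the output law must also lie on $\mathcal C_d$, then (b) holds with $\varepsilon^{-2}$ in place of $\varepsilon^{-2/3}$.*

The hard targets form explicit families $\{Q_w\}$, and the bounds hold even if the learner is told the family. Each $Q_w$ has a polynomial-size sampler, and $w$ can be read from any one sample. Thus these targets are realizable, and a single instant vector identifies them exactly.

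### 2.4 A Globally Convergent Tracked Learner

**Theorem 2 (Upper bounds).** *There are an absolute constant $C$ and tracked learners with $\log(1/\tau)\le C\log^C(d/\varepsilon)$ that reach accuracy $\varepsilon$:*

*(a) for every $Q$ on the unit sphere, in time $\exp\big(C\varepsilon^{-1}\log^C(d/\varepsilon)\big)$;*

*(b) for every $Q$ on $\mathcal C_d$, with output on $\mathcal C_d$, in time $\exp\big(C\varepsilon^{-2}\log^C(d/\varepsilon)\big)$.*

*In both cases the output has $O(\varepsilon^{-4})$ atoms.*

**Construction.** The *witness* is $f(x)=\mathbb E|x-X|-\mathbb E|x-Y|$. Adding a little mass at $x$ reduces the energy distance when the *gain* $f(x)-\int f\,dP$ is positive. The witness is nonsmooth, but we show that it can be smoothed at a scale proportional to the distance from the nearest particle. On spheres centered at particles, the smoothed witness is close to a low-degree polynomial. A Gaussian covering argument then finds a point of large gain.

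**Algorithm 1: Multiscale tracked descent.**

1. Start with $P$ concentrated at a vertex of $\mathcal C_d$.
2. For each atom $c$ of $P$ and each radius $\delta$ in a finite grid, compute the polynomial of Lemma 6 from tracker queries.
3. Apply the search of Lemma 4 to these polynomials. Keep the resulting points of norm at most $5$, together with the current atoms.
4. Estimate their gains to within $\varepsilon^2/8$. If all estimates are below $3\varepsilon^2/8$, return $P$.
5. Otherwise mix the best point into $P$ with weight $\varepsilon^2/80$ and go to step 2.

## 3 The Complexity Map

### 3.1 Generators and Slope Conditions

Theorem 1 constrains the gradient-dominance assumption of Sun et al. for all efficient architectures at once.

**Corollary 1.** *Let $P_\theta$ be a generator family with polynomial-time sampling and a polynomial-time initialization $\theta_0$. Put $\mathcal F(\theta)=\frac12D_E^2(P_\theta,Q)$ and let $M=\mathrm{poly}(d)$. Suppose that a $\tau$-tracker allows $\nabla\mathcal F$ to be estimated within $M\tau$, with high probability, in time $\mathrm{poly}(d,1/\tau)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the following cannot hold for all $d$ and all targets on $\mathcal C_d$:*

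- *$\mathcal F(\theta_0)\le M$ and $\nabla\mathcal F$ is $M$-Lipschitz;*
- *$|\nabla\mathcal F(\theta)|\ge1/M$ whenever $\frac12d^{-4}<\mathcal F(\theta)\le\mathcal F(\theta_0)$.*

The estimation hypothesis describes frozen-target regression with polynomially bounded, efficiently computable Jacobians. The last condition follows from any inequality $|\nabla\mathcal F|^2\ge c\mathcal F^a$ with $a$ fixed and $1/c$ polynomial.

### 3.2 Other Averaged Fields

**Other kernels.** Theorem 1 remains true if the learner may also query $\mathbb E\,e^{-s|x-Y|^2}$ and $\mathbb E\,e^{-s|x-Y|^2}Y$ to additive error $\tau$, at any $x$ and any $s>0$ (Appendix B.2). Annealing a Gaussian bandwidth therefore does not remove the obstruction.

**Arbitrary interaction rules.** An *averaging oracle* takes a circuit $\psi$ with values in $[0,1]$ and returns $\mathbb E\,\psi(Y_1,\dots,Y_B)$ within $\tau$, where the $Y_i\sim Q$ are independent. The learner chooses $\psi$ and $B$. This covers the means of efficiently computable bounded minibatch rules, including those built from encoders or critics. Combining our decoding lemma with the signature argument of Dwork et al. (2009) and Ullman and Vadhan (2011) gives the following.

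**Proposition 2.** *If one-way functions exist, no polynomial-time learner with an averaging oracle of inverse-polynomial tolerance reaches accuracy $d^{-3}$ on every target on $\mathcal C_d$.*

This statement allows more queries than Theorem 1. It needs a stronger assumption, and its targets cannot be learned from one sample.

## 4 Discussion

Rao–Blackwellization improves the estimate of a descent direction. The generator, however, must eventually produce points that resemble data. An instant vector contains such a point, whereas the field imposes constraints that may be hard to solve.

This restricts what a convergence proof can look like. Under our complexity assumption, a guarantee polynomial in $d$ and $1/\varepsilon$ cannot follow from inverse-polynomial tracker accuracy alone. It must use structure in the target, an initialization that already depends on the data, or individual samples. The pretrained checkpoints used by Sun et al. are an example of the second option.

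## 5 Limitations

First, the lower bounds are conditional and worst-case. They do not say that natural images are hard. Second, they concern finite-precision population fields of targets with exponentially large support. A tracker fitted to samples may retain information about those samples, so we do not prove that a particular implementation fails. Third, Algorithm 1 is a complexity bound rather than a practical training method. Finally, we have not closed the gap between the exponents $2/3$ and $1$ for unrestricted outputs.

## 6 Conclusion

Instant and ideally tracked scattering have the same mean update. Under standard assumptions and at finite precision, they have very different worst-case computational power. For binary data and outputs, tracking raises the cost of accuracy $\varepsilon$ from polynomial to $\exp\widetilde\Theta(\varepsilon^{-2})$.

## Appendix A. Related Work and Positioning

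### A.1 Kernel Flows

Chizat et al. (2026) prove local polynomial convergence on the torus in a regime that includes the energy distance. Lin and Rigollet (2026) obtain global rates for uniform targets. Kang et al. (2026) prove asymptotic parametric convergence under gradient-dominance and projection assumptions. Rosenzweig et al. (2026) exclude global Polyak–Łojasiewicz inequalities and initialization-independent rates for the plain flow. These results analyze specified dynamics. Theorem 1 concerns every algorithm with access to the field.

### A.2 Hardness from Summary Statistics

Montanari (2015) showed that passing to sufficient statistics can make parameter estimation intractable. Abbe et al. (2021) showed how batch size and precision separate sample-based from statistical-query learning. Ullman and Vadhan (2011) proved cryptographic hardness for private synthetic data with accurate marginals.

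The closest results are by Crognaletti et al. (2026) and Kurkin et al. (2026). They use graph coloring to prove hardness of sampling bit strings that match a *supplied list* of feasible moments. In the former construction, other low-order moments reveal the coloring, and the authors ask whether such restricted access arises naturally. A scattering tracker does reveal other moments. Our construction therefore hides the solution from all moments up to a growing degree, and from the field at every point. It also allows outputs anywhere in $\mathbb R^d$, and the resulting bound is tight on the cube.

### A.3 Borrowed Tools

The randomized tableau comes from zero-knowledge proofs (Dwork et al., 1992; Kilian et al., 1997). We give a self-contained version over $\mathbb Z_3$. The outer loop of Algorithm 1 is conditional-gradient kernel herding (Bach et al., 2012).

Tensor optimization with Frobenius-scale error $\varepsilon$ at cost $\exp\widetilde O(\varepsilon^{-2})$ goes back to Fernandez de la Vega et al. (2005). Lemma 4 obtains exponent $1$ on the sphere. It uses the Gaussian shift argument for the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (1986); see Brandão and Harrow (2015) for related covering algorithms. Its last step resembles the Hessian step of Subag (2021).

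## Appendix B. Derivation and Theoretical Foundations

### B.1 Gaussian Representation

Let $\nu(ds)=s^{-3/2}ds/(2\sqrt\pi)$ on $(0,\infty)$, so that $\sqrt a=\int(1-e^{-sa})\,\nu(ds)$. For finite signed measures write
$$\langle\mu,\mu'\rangle_s=\iint e^{-s|x-y|^2}\mu(dx)\,\mu'(dy),\qquad\|\mu\|_s^2=\langle\mu,\mu\rangle_s.$$
Put $\mu=Q-P$ and $D=D_E(P,Q)$. Since $\mu$ has mass zero,
$$D^2=\int\|\mu\|_s^2\,\nu(ds).\tag{1}$$
Expanding $e^{2s\langle x-c,y-c\rangle}$ gives, for every center $c$,
$$\|\mu\|_s^2=\sum_{k\ge0}\|m_k(s)\|_F^2,\qquad m_k(s)=\sqrt{\tfrac{(2s)^k}{k!}}\int e^{-s|y-c|^2}(y-c)^{\otimes k}\,\mu(dy).\tag{2}$$
Here $\|\cdot\|_F$ is the Frobenius norm.

### B.2 Targets Whose Field Hides a Solution

**The source problem.** A 1-in-3 clause has three literals and is satisfied when exactly one is true. We use the following form of the quasilinear PCP theorem. It combines Dinur (2007), the occurrence reduction of Papadimitriou and Yannakakis (1991), and the standard gadget from 3-SAT to 1-in-3 SAT.

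*There are $\gamma>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to 1-in-3 formulas $\Phi$ with $N\le m\le N\log^{O(1)}N$ clauses, in which each variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. In the other case, every assignment violates at least $\gamma m$ clauses.*

Encode true as $-1$ and false as $1$. Literals $L_1,L_2,L_3$ then satisfy their clause exactly when $L_1+L_2+L_3\equiv1\pmod3$.

**Shares.** Fix $\ell\ge2$. Write each variable as a product of $\ell$ signs, called its shares. The identity
$$\big((L_1L_2+1)L_2L_3+1\big)L_3=L_1+L_2+L_3$$
gives a program that starts from $r=1\in\mathbb Z_3$ and computes the clause sum in $I=5\ell$ steps of the form
$$r\leftarrow c_i\sigma_ir+e_i.$$
Each $\sigma_i$ is a single share. The constants $c_i\in\{\pm1\}$ and $e_i\in\{0,1\}$ depend only on $\Phi$.

**Tableaux.** A tableau for the clause consists of elements of $\mathbb Z_3$ satisfying
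$$r_{i,j}=c_i\sigma_ir_{i-1,j}+e_i\mathbf 1_{j=1}+z_{i,j}-z_{i,j-1}\qquad(1\le i\le I,\ 1\le j\le\ell),\tag{3}$$
with boundary values $r_{0,j}=r_{I,j}=\mathbf 1_{j=1}$ and $z_{i,0}=z_{i,\ell}=0$.

Summing (3) over $j$ shows that the row sums of $r$ follow the program. A tableau therefore exists only if the clause is satisfied. Conversely, suppose it is satisfied. Choose the interior rows of $r$ independently and uniformly, subject to having the correct sums. Equation (3) then determines $z$, and both of its boundary conditions hold.

**Linear encoding.** Cell $(i,j)$ is the tuple $(\sigma_i,r_{i-1,j},r_{i,j},z_{i,j-1},z_{i,j})$. Give it one indicator bit for each of its at most $54$ values that obey (3) and the boundary conditions. Add one bit for each share. Impose the following linear equations:

- The indicators of each cell sum to one.
- For each symbol common to two adjacent cells, and each value of that symbol, the corresponding sums of indicators agree.
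- In the first cell of each row, the indicators with $\sigma_i=1$ sum to the corresponding share bit.

This is a system $Au=\beta$ in $d_0=\Theta(m\ell^2)$ bits. The entries of $A$ lie in $\{0,\pm1\}$, with $O(1)$ nonzero entries in each row and column, and $\beta$ is a $0/1$ vector. Each equation belongs to one clause. If a bit string satisfies all equations of a clause, its cells assemble into a tableau. Consequently:

$(\ast)$ *A bit string violating $v$ equations yields, by multiplying shares, an assignment violating at most $v$ clauses.*

**The target.** Let $w$ satisfy $\Phi$. Draw uniform shares with products $w$, draw the tableaux as above, and encode them. Append $3d_0$ independent uniform bits and set $d=4d_0$. The target $Q_w$ is the law of $(2u-\mathbf 1)/\sqrt d\in\mathcal C_d$. It has a polynomial-size sampler, and every sample reveals $w$.

**Lemma 1 (Low-degree simulation).** *For each nonempty $J\subseteq\{1,\dots,\ell\}$ there is a law $R_J$ on $\mathcal C_d$, samplable in polynomial time from $\Phi$ alone, such that*
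$$\mathbb E_{Q_w}p=\sum_{J\ne\emptyset}(-1)^{|J|+1}\,\mathbb E_{R_J}p$$
*for every satisfying $w$ and every polynomial $p$ of degree less than $\ell$.*

*Proof.* Let $y^J$ be $y$ with all cell coordinates in columns $j\in J$ overwritten by $d^{-1/2}$, in every tableau. A monomial of degree less than $\ell$ misses some column. Pairing sets $J$ that differ only in that column gives $\sum_J(-1)^{|J|}p(y^J)=0$. It therefore suffices to simulate $\mathbb E_{Q_w}p(Y^J)$ for $J\neq\emptyset$.

Let $j_*=\min J$. Under $Q_w$, the interior entries $r_{i,j}$ with $j\ne j_*$ are independent, uniform and independent of the shares. Equation (3) determines $z_{i,j}$ from the left boundary for $j<j_*$, and from the right boundary for $j\ge j_*$. Neither computation uses column $j_*$ of $r$. Thus each cell outside that column is a fixed function of these uniform entries and *one* share.

Define $R_J$ by the same computation with all shares independent and uniform, followed by padding and overwriting. A monomial of degree less than $\ell$ involves fewer than $\ell$ shares. These shares are independent and uniform under $Q_w$ as well. Hence $\mathbb E_{Q_w}p(Y^J)=\mathbb E_{R_J}p$. ∎

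**Lemma 2 (Field simulation).** *Given $\Phi$ and a rational $x$, one can compute a vector within $14e^{-\ell/32}$ of $B_{Q_w}(x)$, for every satisfying $w$, with failure probability at most $\eta$. The time is $2^{O(\ell)}\log(2/\eta)$ times a polynomial in $d$ and the length of $x$.*

*Proof.* For $|y|=1$ put $t=2\langle x,y\rangle/(1+|x|^2)\in[-1,1]$. Then $|y-x|^2=(1+|x|^2)(1-t)$. Write $(1-t)^{-1/2}=\sum_ka_kt^k$, where $1=a_0\ge a_1\ge\dots>0$, and define
$$p_x(y)=\frac{y-x}{\sqrt{1+|x|^2}}\sum_{k<\ell-1}a_kt^k.$$
This polynomial has degree less than $\ell$. Its prefactor has norm $\sqrt{1-t}$, so $|p_x|\le2\ell$ on the sphere.

For $0\le t<1$ the remainder of the series is at most $t^{\ell-1}(1-t)^{-1/2}$. For $t<0$ the series alternates, and the remainder is at most $|t|^{\ell-1}$ in absolute value. At $t=1$ both $p_x(y)$ and $b(y-x)$ vanish. In all cases,
$$|b(y-x)-p_x(y)|\le2|t|^{\ell-1}.$$

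For $x\neq0$ we have $|t|\le|\langle x/|x|,y\rangle|$, and for $x=0$ we have $t=0$. The unpadded part of $Y\sim Q_w$ has norm $1/2$. Hoeffding's inequality for the padding gives $\Pr(|t|>3/4)\le2e^{-d/32}$. Since $d\ge\ell$,
$$|B_{Q_w}(x)-\mathbb E_{Q_w}p_x|\le2(3/4)^{\ell-1}+4e^{-d/32}\le7e^{-\ell/32}.$$
Finally, estimate the $2^\ell-1$ expectations in Lemma 1 by sampling, to total error $7e^{-\ell/32}$. ∎

The same proof handles the Gaussian queries of Section 3.2. The function $e^{-s|x-y|^2}$ is a power series in $t$ with nonnegative coefficients summing to one, so its truncation error is at most $|t|^{\ell-1}$.

**Lemma 3 (Decoding).** *Let $A$ have $d$ columns, entries in $\{0,\pm1\}$, no zero rows, and at most $\kappa$ nonzero entries in each row and column. Let $\beta$ be a $0/1$ vector and put $u(x)=(\mathbf 1+\sqrt d\,x)/2$. Suppose that $Q$ lies on $\mathcal C_d$ and $Au(Y)=\beta$ almost surely.*

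*There is $c=c(\kappa)>0$ with the following property. Let $0<\eta\le1$, and assume either*
$$D_E(P,Q)\le c\eta d^{-3/2},\qquad\text{or}\qquad P(\mathcal C_d)=1\ \text{ and }\ D_E(P,Q)\le c\eta d^{-1/2}.$$
*Then, with probability at least $1/20$ over $X\sim P$, the bit string nearest to $u(X)$ violates fewer than $\eta d$ equations.*

*Proof.* With $u=u(x)$, define
$$H(x)=\frac1d\Big(|Au-\beta|^2+\sum_iu_i^2(1-u_i)^2\Big).$$
This polynomial vanishes on the support of $Q$. The nearest bit string $\bar u$ satisfies $|u_i-\bar u_i|\le2|u_i(1-u_i)|$, and $\|A\|_{\rm op}\le\kappa$. The number of violated equations is therefore at most $|A\bar u-\beta|^2\le8\kappa^2dH(x)$.

The first part of $H$ is quadratic, and its coefficient tensors have Frobenius norm $O_\kappa(\sqrt d)$. The second part equals
$$\tfrac1{16}-\tfrac18|x|^2+\tfrac d{16}\textstyle\sum_ix_i^4,$$
whose coefficient tensors have norm $O(d^{3/2})$. When $P$ lies on the cube, the second part vanishes and we omit it. Let $\Gamma=d^{3/2}$ in the general case and $\Gamma=d^{1/2}$ in the cube case.

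Since $\nu([1,2])>1/9$, equation (1) gives $s\in[1,2]$ with $\|\mu\|_s\le3D$. By (2), centered at the origin,
$$\mathbb E_Pe^{-s|X|^2}\ge e^{-2}-3D,\qquad\mathbb E_P\big[e^{-s|X|^2}H(X)\big]\le O_\kappa(\Gamma D).$$
The required probability is at least
$$\mathbb E_P\big[e^{-s|X|^2}(1-8\kappa^2H(X)/\eta)\big]\ge e^{-2}-3D-O_\kappa(\Gamma D/\eta).$$
This exceeds $1/20$ when $c$ is small. ∎

### B.3 Proofs of the Lower Bounds

*Proof of Theorem 1.* Given a 3-CNF formula with $N$ clauses, construct $\Phi$ and put $\eta=\gamma m/d=\Theta(\ell^{-2})$. Choose the parameters as follows, with $c$ from Lemma 3.

- For (a), take $\ell=\lceil C'\log m\rceil$ and $\varepsilon=d^{-2}$. Here $C'$ is large in terms of the learner's precision exponent.
- For (b), take $\ell=\lceil\log^{k+1}m\rceil$ and $\varepsilon=c\eta d^{-3/2}$.
- For (c), take the same $\ell$ and $\varepsilon=c\eta d^{-1/2}$.

For large $m$, each choice gives $14e^{-\ell/32}\le\tau$ and $d\le\varepsilon^{-2}$, and $\varepsilon$ meets the hypothesis of Lemma 3.

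Run the learner up to its time bound $T$. Answer each new query by Lemma 2, with failure probability $1/(100T)$. Draw one sample from the output, round it and multiply the shares. Accept if the resulting assignment violates fewer than $\gamma m$ clauses.

An unsatisfiable formula is never accepted. For a satisfiable formula, the run agrees with a run on a valid tracker for $Q_w$, except with probability $1/100$. By Lemma 3 and $(\ast)$, it accepts with probability at least $\frac23\cdot\frac1{20}-\frac1{100}>\frac1{50}$. A constant number of repetitions therefore decides 3-SAT.

In (a), $2^{O(\ell)}$ and $T$ are polynomial in $N$. In (b), $\varepsilon^{-2/3}=O(m\ell^{10/3})$, and in (c), $\varepsilon^{-2}=O(m\ell^6)$. Both quantities are $N\log^{O(1)}N$, while $\log(1/\varepsilon)=\Theta(\log N)$. For large $C$ we get $T=2^{o(N)}$. Since also $2^{O(\ell)}=2^{o(N)}$, this contradicts randomized ETH. ∎

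*Proof of Corollary 1.* Compute gradient estimates $g$ with error at most $1/(4M)$. Update $\theta\leftarrow\theta-g/M$ until $|g|<3/(4M)$. By smoothness, each update lowers $\mathcal F$ by at least
$$\frac{|g|}M\Big(\frac{|g|}2-\frac1{4M}\Big)\ge\frac3{32M^3}.$$
After $O(M^4)$ steps the procedure stops with $|\nabla\mathcal F|<1/M$. Then $D_E\le d^{-2}$, and Theorem 1(a) applies. ∎

*Proof of Proposition 2.* One-way functions give stateless signatures that are existentially unforgeable under chosen-message attack (Rompel, 1990). Write the verification circuit, with the public key fixed, using bounded fan-in and fan-out. Encode its evaluations by wire bits and by indicators of the local state of each gate. The accepting evaluations are then the binary solutions of a system as in Lemma 3. Let $Q$ encode the verification of a signature on a uniform $n$-bit message. The dimension satisfies $n\le d\le\mathrm{poly}(n)$.

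In an ideal run, answer each new query by rounding its exact mean to an independently and uniformly shifted copy of $\tau\mathbb Z$. This is a valid oracle. By Lemma 3 with $\eta=1/d$, a sample from the output gives a valid message–signature pair with probability at least $1/30$.

A forger can reproduce this run by the rounding argument of Impagliazzo et al. (2022). It requests signatures on polynomially many uniform messages and estimates each of the $T$ means within $\tau/(1000T)$. It then rounds with the same shifts. All answers agree with the ideal ones with probability at least $0.99$.

Given the keys, the ideal output is independent of the requested messages. Its message is thus among them with probability at most $\mathrm{poly}(n)2^{-n}$. The forger succeeds with probability at least $\frac1{30}-\frac1{100}-o(1)$, a contradiction. ∎

### B.4 Searching a Polynomial

An *$s$-slice* is the set of vectors with exactly $s$ nonzero coordinates, each of magnitude $s^{-1/2}$ and with a sign fixed in advance for that coordinate.

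**Lemma 4 (Polynomial search).** *Let $p(x)=\sum_{k=1}^K\langle T_k,x^{\otimes k}\rangle$, where $K\ge3$, the $T_k$ are symmetric and $\sum_k\|T_k\|_F\le1$. Let $a_1,\dots,a_N$ be unit vectors. Put $L=C_0\sqrt{K\log(2d(N+1))}$ for a large absolute constant $C_0$, and let $q\ge C_0$ be an integer. Let $\Omega$ be the unit sphere, with $\alpha=1$, or a slice, with $\alpha=1/2$.*

*In time $(dq)^{O(Kq)}\mathrm{poly}(N+1)$ one can produce a random list in $\Omega$ with the following property. For each fixed $y\in\Omega$, with probability at least $1/2$, the list contains $x$ such that*
$$p(x)\ge p(y)-O(K^3Lq^{-\alpha}),\qquad\max_i|\langle a_i,x-y\rangle|\le O(Lq^{-1/2}).$$

*Proof.* Omit zero tensors and put $\bar T_k=T_k/\|T_k\|_F$. Define positive semidefinite matrices $S_k$ of trace one by $\langle h,S_kh\rangle=\|\bar T_k(h,\cdot)\|_F^2$.

**Gaussian guessing.** Let $Z$ be standard Gaussian in a Euclidean space. Suppose that a seminorm satisfies $\Pr(\|Z\|_*\le R)\ge1/2$. Translating a symmetric set by $v$ multiplies its Gaussian measure by at least $e^{-|v|^2/2}$, as one sees by averaging the density ratios for $\pm v$. Hence, for $|w|\le1$,
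$$\Pr\big(\|Z/\sqrt q-w\|_*\le R/\sqrt q\big)\ge\tfrac12e^{-q/2}.\tag{4}$$
Among $O(e^{q/2})$ independent guesses, one satisfies this inequality with probability at least $0.9$. We call such a guess good.

**Slices.** If $s\le q$, list the whole slice. Otherwise put $S=\sum_k\|T_k\|_FS_k$ and
$$\|h\|_*=\max\big\{\langle h,Sh\rangle^{1/2},\ \max_i|\langle a_i,h\rangle|\big\}.$$
Telescoping and Cauchy–Schwarz give $|p(x)-p(x')|\le K\|x-x'\|_*$ on the unit ball. Since $\operatorname{tr}S\le1$, any random vector $\xi$ with $\mathbb Ee^{\langle t,\xi\rangle}\le e^{|t|^2/2}$ for all $t$ satisfies $\|\xi\|_*\le L$ with probability at least $0.9$.

Apply (4) with $R=L$ and $w=y$. For a good guess, convex programming finds $\bar x\in\operatorname{conv}\Omega$ with $\|\bar x-Z/\sqrt q\|_*\le2L/\sqrt q$.

Round $\bar x$ by the method of Srinivasan (2001). Up to signs, $z=\sqrt s\,\bar x$ lies in $[0,1]^d$ and has sum $s$. Repeatedly choose two fractional coordinates and take a mean-zero step along $e_i-e_j$ that makes one of them integral. This ends at a point $x\in\Omega$.

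If all $t_i$ have the same sign, then $\prod_i(1+(e^{t_i}-1)z_i)$ is concave along these directions. Hoeffding's lemma therefore bounds the moment generating function of the rounding error by $e^{|t|^2/8}$. Splitting a general $t$ by sign and using Cauchy–Schwarz gives the bound $e^{|t|^2/4}$. Thus $\|x-\bar x\|_*\le L/\sqrt s$ with probability at least $0.9$. In that case $\|x-y\|_*\le4L/\sqrt q$, which proves the claim for slices.

**The sphere: terms of degree at least three.** If $d\le(K+2)q$, list a $1/q$-net. Otherwise let $W$ be spanned by all eigenvectors of the matrices $S_k$ with eigenvalue above $1/q$. Then $\dim W\le Kq$. Let $\Pi$ be the projection onto $W^\perp$.

For $k\ge3$, view $\bar T_k$ as a linear map $A_k:(\mathbb R^d)^{\otimes2}\to(\mathbb R^d)^{\otimes(k-2)}$. Define
$$C_k=(I+qA_kA_k^\top)^{1/2},\qquad M_k(h)v=C_k^{-1}A_k(\Pi h\otimes\Pi v),$$
and now use the seminorm
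$$\|h\|_*=\max\big\{\max_{k\ge3}\|M_k(h)\|_{\rm op},\ q^{-1/2}\max_i|\langle a_i,h\rangle|\big\}.$$
For any orthonormal family $(e_i)$,
$$\sum_i|M_k(e_i)v|^2\le\langle\Pi v,S_k\Pi v\rangle\le\frac{|v|^2}q,\qquad\sum_i|M_k(e_i)^\top z|^2\le|A_k^\top C_k^{-1}z|^2\le\frac{|z|^2}q.$$
We use the following bound of Tropp (2012). If $d_1\times d_2$ matrices $B_i$ satisfy $\|\sum B_iB_i^\top\|_{\rm op}\le\sigma^2$ and $\|\sum B_i^\top B_i\|_{\rm op}\le\sigma^2$, and the $Z_i$ are independent standard Gaussians, then
$$\Pr\Big(\big\|\textstyle\sum_iZ_iB_i\big\|_{\rm op}\ge t\Big)\le(d_1+d_2)e^{-t^2/(2\sigma^2)}.$$
Consequently, a standard Gaussian $Z$ in any subspace satisfies
$$\Pr\big(\|Z\|_*\le L/\sqrt q\big)\ge0.9.\tag{5}$$

Let $h,r\in W^\perp$ and $|r|,|x|\le1$. Put $z=r\otimes x^{\otimes(k-3)}$. Then
$$\bar T_k(h,r,r,x,\dots,x)=\langle M_k(h)r,C_kz\rangle,\qquad|C_kz|^2\le1+q\langle r,S_kr\rangle\le2.$$
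Hence $|\nabla^3p(x)[h,r,r]|\le2K^3\|h\|_*$. For $u\in W$, write the second-order Taylor expansion in $r\in W^\perp$ as
$$p(u+r)=p(u)+\Theta(r)+\mathcal R(r),\qquad\Theta(r)=\langle g,r\rangle+\langle r,Hr\rangle.$$
The derivative of $\mathcal R$ at $r$ in direction $h$ is $\int_0^1(1-t)\nabla^3p(u+tr)[h,r,r]\,dt$. Therefore
$$|\mathcal R(r)-\mathcal R(r')|\le K^3\|r-r'\|_*\qquad\text{when }|u+r|,|u+r'|\le1.\tag{6}$$

**The sphere: the quadratic part.** Let $V\subset W^\perp$ be spanned by eigenvectors for the $q+1$ largest eigenvalues of $H$, and let $\lambda$ be the least of those eigenvalues. Put $E=(W\oplus V)^\perp$, which is nonzero. Both spaces are $H$-invariant, with $H\succeq\lambda$ on $V$ and $H\preceq\lambda$ on $E$.

Enumerate $u$ over a grid of spacing $q^{-2}d^{-1/2}$ in the unit ball of $W$. For each $u$, enumerate $v$ over such a grid in $V$. Round the $W$-coordinates of $y$ toward zero and lengthen its $W^\perp$-component to restore unit norm. Do the same with $V$ and $E$. This moves $y$ by $O(1/q)$. Since $p$ is $K$-Lipschitz, we may assume that $y=u+v+w$, where $u,v$ are grid points and $w\in E$. The norm $\rho=|w|$ is then known.

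On $E$, the function $\psi(w')=\langle g,w'\rangle+\langle w',(H-\lambda)w'\rangle$ is concave. By (4) and (5), a good guess $Z\in E$ has $\|w-Z/\sqrt q\|_*\le L/q$. For each guess, approximately maximize $\psi$ under this convex constraint within the ball of radius $\rho$. For a good guess we obtain $\hat w\in E$ with
$$|\hat w|\le\rho,\qquad\|\hat w-w\|_*\le3L/q,\qquad\psi(\hat w)\ge\psi(w)-1/q.$$

Let $\xi$ be a normalized standard Gaussian in $V\cap v^\perp$, a space of dimension at least $q$. By (5) and concentration of the Gaussian norm, $\|\xi\|_*\le2L/q$ with probability at least $0.8$. Choose its sign so that $\langle g+2Hv,\xi\rangle\ge0$. List the unit vector
$$x=u+v+\hat w+\sqrt{\rho^2-|\hat w|^2}\,\xi.$$
Since $H\succeq\lambda$ on $V$,
$$\Theta(x-u)\ge\Theta(v)+\psi(\hat w)+\lambda\rho^2,\qquad\Theta(y-u)=\Theta(v)+\psi(w)+\lambda\rho^2.$$
Also $\|x-y\|_*\le5L/q$. Together with (6), this proves both conclusions. The grids, guesses and convex programs fit within the stated time. ∎

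### B.5 Smoothing the Witness

Let $P$ be finitely supported in the ball of radius $5$, and assume $\varepsilon\le D\le2$. Choose an integer $n=O(\log(1/\varepsilon))$ with $2^{-n}\le\varepsilon^2/128$. Put
$$\Lambda=2^{12},\qquad\zeta=\frac1{2n\Lambda},\qquad\chi(t)=1-(1-e^{-t})^n.$$
For $h\ge0$ define the smoothed witness
$$f_h(x)=\int\chi(sh)\Big(\int e^{-s|x-y|^2}\mu(dy)\Big)\nu(ds)=\sum_{j=1}^n(-1)^j\binom nj\int\sqrt{|x-y|^2+jh}\;\mu(dy).$$
Then $f_0=f$ and $\int f\,d\mu=D^2$. Cauchy–Schwarz and (1) give
$$|f_h(x)-f_h(x')|\le D\sqrt{2|x-x'|}.\tag{7}$$
For $0\le\delta\le2$ we also have
$$\int(s\zeta\delta^2)^ne^{-s\delta^2/\Lambda}\,\nu(ds)=(\zeta\Lambda)^n\,\frac{\delta\,\Gamma(n-\frac12)}{2\sqrt{\pi\Lambda}}\le2^{-n}.\tag{8}$$

**Lemma 5 (Smoothing at the particle spacing).** *Let $\delta(y)\in[0,2]$ be measurable, with $\delta(y)\le\operatorname{dist}(y,\operatorname{supp}P)$. Some $y\in\operatorname{supp}Q$ satisfies*
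$$f_{\zeta\delta(y)^2}(y)\ge\int f\,dP+\tfrac34D^2.$$

*Proof.* Put $Q_s(dy)=(1-e^{-s\zeta\delta(y)^2})^nQ(dy)$, so that $0\le Q_s\le Q$. By (1),
$$\mathbb E_Q\big[f(Y)-f_{\zeta\delta(Y)^2}(Y)\big]=\int\langle Q_s,\mu\rangle_s\,\nu(ds)\le D\Big(\int\|Q_s\|_s^2\,\nu(ds)\Big)^{1/2}.$$
Let $s'=s/\Lambda$. Positivity gives $\|Q_s\|_s\le\|Q_s\|_{s'}$ and
$$\|Q_s\|_{s'}^2\le\langle Q_s,Q\rangle_{s'}\le\tfrac12\|Q_s\|_{s'}^2+\tfrac12\|\mu\|_{s'}^2+\langle Q_s,P\rangle_{s'}.$$
Hence $\|Q_s\|_s^2\le\|\mu\|_{s'}^2+2\langle Q_s,P\rangle_{s'}$.

By scaling, the first term integrates to $\Lambda^{-1/2}D^2=D^2/64$. Every atom of $P$ is at distance at least $\delta(y)$ from $y$, so (8) bounds the integral of the second term by $2^{1-n}\le D^2/64$. The expected loss is therefore less than $D^2/4$. Since $\mathbb E_Qf=\int f\,dP+D^2$, the claim follows. ∎

**Lemma 6 (Local polynomials).** *Let $|c|\le5$, $0<\delta\le2$ and $h=\zeta\delta^2$. With running time and $1/\tau$ at most $\exp(\log^{O(1)}(2d/\varepsilon))$, a tracked learner can compute a polynomial $p(\omega)=\sum_{k=1}^K\langle\hat T_k,\omega^{\otimes k}\rangle$ with symmetric coefficients and $K=O(n^2)$ such that*
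$$\sum_k\|\hat T_k\|_F\le3D,\qquad|f_h(c+\delta\omega)-G_0-p(\omega)|\le\frac{\varepsilon D}{50}\quad(|\omega|=1)$$
*for some constant $G_0$.*

*Proof.* For $|\omega|\le1$ define
$$G(\omega)=\sum_{j=1}^n(-1)^j\binom nj\int\sqrt{|c+\delta\omega-y|^2+\delta^2(1-|\omega|^2)+jh}\;\mu(dy).$$
On the unit sphere, $G(\omega)=f_h(c+\delta\omega)$. The radicand equals $|y-c|^2+\delta^2-2\delta\langle\omega,y-c\rangle+jh$. The Gaussian representation therefore gives
$$G(\omega)=G(0)+\sum_{k\ge1}\langle T_k,\omega^{\otimes k}\rangle,\qquad T_k=\int\chi(sh)\sqrt{\pi_k(2s\delta^2)}\;m_k(s)\,\nu(ds),$$
where $\pi_k(a)=e^{-a}a^k/k!$. By (1), (2) and Cauchy–Schwarz,
$$\sum_{k>K}\|T_k\|_F\le D\Big(\int\chi(sh)^2\sum_{k>K}\pi_k(2s\delta^2)\,\nu(ds)\Big)^{1/2}.$$
For $K=0$ the integral is at most $\sqrt2\,\delta$. Thus $\sum_{k\ge1}\|T_k\|_F\le2D$, and the same estimate justifies the expansion.

For the tail, put $a=2s\delta^2$ and use
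$$\chi(sh)^2\le n^2e^{-\zeta a},\qquad\sum_{k>K}\pi_k(a)\le(1+\zeta)^{-K}(e^{\zeta a}-e^{-a}).$$
The integral is then at most $n^2(1+\zeta)^{-K}\delta\sqrt{2(1+\zeta)}$. Some $K=O(n^2)$ makes the tail at most $\varepsilon D/100$.

It remains to compute the coefficients. The convex function $U(x)=\mathbb E|x-Y|$ has $U(0)=1$ and subgradient $-B_Q(x)$. For $|x|\le1$, a Riemann sum with $\lceil1/\tau\rceil$ queries along $[0,x]$ gives $U(x)$ within $3\tau$, because the integrand is monotone. For any $x$ and $t\ge0$, choose $R\ge\max(1,|x|)$ with $R^2+|x|^2/R^2=1+|x|^2+t$. Since $|Y|=1$,
$$\mathbb E\sqrt{|x-Y|^2+t}=R\,U(x/R^2).\tag{9}$$
Thus $G$ can be evaluated within $O(2^n\tau)$.

Take the mixed forward difference of $G$ at $0$ in directions $e_{i_1},\dots,e_{i_k}$, with step $t\le1/K$. Terms of degree below $k$ cancel. The term of degree $k$ gives $k!\,t^k(T_k)_{i_1\dots i_k}$, and higher terms contribute at most $2^{k+1}D(kt)^{k+1}$. Each entry is therefore obtained within
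$$(2K)^{O(K)}\big(t+2^n\tau t^{-K}\big).$$
Choose $t$ and then $\tau$ so that this is at most $\varepsilon^2/(100Kd^K)$. Both have polylogarithmically many bits. The Frobenius errors then sum to at most $\varepsilon D/100$, which proves the lemma. ∎

### B.6 Proof of Theorem 2

In case (a), use the radii in $[0,2]$ that are multiples of $\varepsilon^2/5000$, and let $\Omega$ be the unit sphere. In case (b), use the radii $\delta=2\sqrt{s/d}$ for $0\le s\le d$. The cube vertices at distance $\delta>0$ from an atom $c$ then form $c+\delta\Omega$ for an $s$-slice $\Omega$.

For each atom $c$ and positive radius $\delta$, normalize the polynomial of Lemma 6 and apply Lemma 4. The vectors $a_i$ are the unit directions from $c$ to the other atoms. Each listed $\omega$ gives a candidate $c+\delta\omega$. Choose $q=\varepsilon^{-1/\alpha}\log^{O(1)}(2d/\varepsilon)$ so that the two errors in Lemma 4 are at most $\varepsilon/30$ and $1/8$.

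**A candidate has large gain.** Suppose $D\ge\varepsilon$. The initial atom stays in the support, so every unit vector $y$ is within distance $2$ of an atom. Round $\operatorname{dist}(y,\operatorname{supp}P)$ down to an allowed radius $\delta(y)$. In case (b) no rounding is needed on the support of $Q$.

Take $y$ from Lemma 5, and let $c$ be its nearest atom. Put $\delta=\delta(y)$ and $h=\zeta\delta^2$. Move $y$ toward $c$ to a point $y'$ with $|y'-c|=\delta$. The atom $c$ is still nearest, and (7) gives
$$f_h(y')\ge\int f\,dP+\tfrac34D^2-\tfrac1{50}\varepsilon D.$$
If $\delta=0$, then $c$ itself has gain at least $D^2/2$.

Otherwise write $y'=c+\delta\omega'$. With probability at least $1/2$, Lemmas 4 and 6 give a candidate $x=c+\delta\omega$ with
$$f_h(x)\ge f_h(y')-\big(\tfrac1{10}+\tfrac2{50}\big)\varepsilon D,\qquad\max_i|\langle a_i,\omega-\omega'\rangle|\le\tfrac18.$$
It has $|x|\le5$, because $|x-y|\le4$.

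This candidate is far from every atom $z$. If $|z-c|\ge2\delta$, then $|x-z|\ge\delta$. Otherwise
$$|x-z|^2=|y'-z|^2-2\delta\langle\omega-\omega',z-c\rangle\ge\delta^2/2.$$
The contribution of $Q$ to $f(x)-f_h(x)$ is nonnegative. Bounding the contribution of $P$ by (8) gives
$$f(x)-f_h(x)\ge-\int(s\zeta\delta^2)^ne^{-s\delta^2/2}\,\nu(ds)\ge-\frac{\varepsilon^2}{128}.$$
The losses total less than $D^2/4$. Hence $x$ has gain at least $D^2/2\ge\varepsilon^2/2$.

**Descent.** Equation (9) allows all gains to be estimated within $\varepsilon^2/8$. An accepted point therefore has true gain at least $\varepsilon^2/4$. Mixing it in with weight $a=\varepsilon^2/80$ changes $D^2$ by
$$-2a\Big(f(x)-\int f\,dP\Big)+a^2\big(2\,\mathbb E|x-X|-\mathbb E|X-X'|\big)\le-\frac{a\varepsilon^2}2+20a^2=-\frac{\varepsilon^4}{320}.$$
Initially $D^2\le4$. Thus $D\le2$ throughout, and there are at most $1280\varepsilon^{-4}$ updates.

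Repeat each search $O(\log(1/\varepsilon))$ times. With probability at least $2/3$, every round with $D\ge\varepsilon$ then finds a candidate of gain at least $\varepsilon^2/2$. Its estimated gain is at least $3\varepsilon^2/8$, so the algorithm stops only when $D<\varepsilon$.

There are polynomially many searches, each costing $(dq)^{O(Kq)}$ times a quasipolynomial factor. Taking $\alpha=1$ proves (a), and taking $\alpha=1/2$ proves (b). ∎
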